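# The Sinusoidal Phase Resetting Curve Maximizes Phase Locking under Weak Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two uncoupled oscillators whose noisy inputs have correlation $c$ become partially phase locked, to a degree set by their phase-resetting curves (PRCs). We find the best PRC in the weak-noise limit. For every pair of smooth PRCs and every $0<c<1$, the phase-locking value is at most $c/(1+\sqrt{1-c^2})$. For white noise, equality holds only for oscillators of equal frequency with sinusoidal PRCs of equal amplitude. A Type I pair needs at least twice the ratio of shared to private input power to match them. The general bound extends to colored Gaussian inputs with rational spectra and coherence at most $c$. Finer measures of synchrony have a different optimum. For identical oscillators, taking the weak-noise limit and then $c\to1$, we find the largest probability that the phases agree to within order $1-c$, and the largest mutual information between them. The sinusoid approaches neither value, while sharply peaked curves of either type approach both.

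## Introduction

Neighboring neurons share part of their synaptic input, and the shared fluctuations can align their rhythms even when the cells are not connected. This effect, known as stochastic synchrony, has been demonstrated in vitro [1] and occurs in a wide class of limit-cycle oscillators [2]. Because each cell also has private input, the alignment is never complete. A basic question is how much synchrony a given input correlation can produce.

For weak inputs the answer depends on the phase-resetting curve (PRC), which gives the shift in timing caused by a small stimulus at each phase. A Type I PRC, such as $1-\cos\theta$, is non-negative. A Type II PRC, such as $\sin\theta$, takes both signs. Nakao, Arai and Kawamura [3] and Marella and Ermentrout [4] expressed the stationary density of the phase difference in terms of the PRC. The formula has since been extended to colored noise and to unequal cells [5–7].

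Galán, Ermentrout and Urban [8], and also Ref. [4], found that $\sin\theta$ yields more synchrony than $1-\cos\theta$ at a given input correlation. Abouzeid and Ermentrout [9] raised the question of whether some other shape does better still. They then studied identical inputs, and obtained the sinusoid from a perturbative Euler–Lagrange analysis of the Lyapunov exponent under a smoothness constraint. Hata et al. [10] carried that approach over to Poisson impulses.

For partially correlated inputs, later studies compared curves that interpolate between the two standard ones [11, 12], or optimized an input filter numerically [13]. To our knowledge, the optimum over all PRCs has not been determined.

Here we determine it in the weak-noise limit. We measure synchrony by the phase-locking value $R=|\mathbb E\,e^{i(\theta_2-\theta_1)}|$, also called the vector strength or order parameter. For any two smooth PRCs and any input correlation $0<c<1$, we prove that

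$$
R\le r(c):=\frac{c}{1+\sqrt{1-c^2}},\qquad\text{that is,}\qquad \operatorname{artanh}R\le\tfrac12\operatorname{artanh}c. \tag{1}
$$

For white noise only sinusoids attain the bound. The optimum is global, and no constraint on the size or derivatives of the PRC is imposed. We also show that other shapes do beat the sinusoid when $c$ is close to $1$ and synchrony is judged by precise coincidence or by mutual information. We find the asymptotic optimum for both measures.

Section I reduces the stationary problem to linear equations for the moments of the phase difference. In Section II we bound these moments by the hitting probabilities of a random walk. Section III combines the walk with classical prediction theory to obtain two sum rules with non-negative terms. The first gives the optimal PRC in Section IV. The second gives a concentration inequality in Section V, which we apply to highly correlated inputs in Section VI. Section VII checks the results in solvable cases. The Appendix treats colored noise and oscillators that have not been reduced to a phase.

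## I. Steady-State Phase Difference

Consider two phase oscillators obeying the Stratonovich equations

$$
d\theta_j=(1+\sigma^2\nu_j)\,dt+\sigma\Delta_j(\theta_j)\circ dW_j,\qquad j=1,2. \tag{2}
$$

The standard Wiener processes $W_1,W_2$ have correlation $c\in(0,1)$. The PRCs $\Delta_j$ are real, $2\pi$-periodic, twice continuously differentiable, and not identically zero. The constants $\nu_j$ allow a frequency mismatch comparable to the phase diffusion. We call the oscillators *identical* if $\Delta_1=\Delta_2$ and $\nu_1=\nu_2$.

We write $\phi=\theta_2-\theta_1\in(-\pi,\pi]$, $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g$, and $\hat g(k)=\langle g(\theta)e^{-ik\theta}\rangle$. Densities are taken relative to the uniform law, so they have mean one.

The generator of Eq. (2) is $\mathcal L=\partial_1+\partial_2+\sigma^2\mathcal A$, where

$$
\mathcal A=\sum_j\Big[\big(\nu_j+\tfrac12\Delta_j\Delta_j'\big)\partial_j+\tfrac12\Delta_j^2\partial_j^2\Big]+c\,\Delta_1\Delta_2\,\partial_1\partial_2 .
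$$

Let $\mu_\sigma$ be any stationary law, and let $\mu$ be a weak limit point as $\sigma\to0$. Both exist because the torus is compact. For smooth $u$ we have $\int\mathcal Lu\,d\mu_\sigma=0$, and hence $\int(\partial_1+\partial_2)u\,d\mu=0$. Thus $\mu$ is invariant under a common shift of the two phases.

Now take $u=g(\phi)$. Then $\mathcal Lu=\sigma^2\mathcal Au$, so $\int\mathcal Au\,d\mu=0$. By shift invariance we may average the coefficients of $\mathcal A$ over the common shift. This gives

$$
\int\big[v\,g'(\phi)+(1-H(\phi))\,g''(\phi)\big]\,d\mu=0,\qquad H(\phi)=\sum_k b_ke^{ik\phi}, \tag{3}
$$

where

$$
N=\frac{\langle\Delta_1^2\rangle+\langle\Delta_2^2\rangle}{2},\qquad v=\frac{\nu_2-\nu_1}{N},\qquad b_k=\frac{c\,\overline{\hat\Delta_1(k)}\,\hat\Delta_2(k)}{N}.
$$

Eq. (3) is the weak form of the known averaged Fokker–Planck equation [3, 4, 6]. Choosing $g=e^{ik\phi}$, we find that the moments $R_k=\int e^{ik\phi}d\mu$ satisfy

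$$
R_0=1,\qquad\Big(1-\frac{iv}{k}\Big)R_k=\sum_jb_jR_{k+j}\quad(k\ne0). \tag{4}
$$

Define the normalized power spectrum of the pair by

$$
p_k=\frac{|\hat\Delta_1(k)|^2+|\hat\Delta_2(k)|^2}{2N}.
$$

Parseval's identity and the arithmetic–geometric mean inequality give

$$
p_k=p_{-k}\ge0,\qquad\sum_kp_k=1,\qquad|b_k|\le c\,p_k. \tag{5}
$$

The difference of two bounded solutions of Eq. (4) therefore has supremum norm at most $c$ times itself, so the bounded solution is unique. It follows that the stationary law of $\phi$ converges as $\sigma\to0$, whichever $\mu_\sigma$ are chosen. All results below concern this limit, and the phase-locking value is $R=|R_1|$.

## II. Random Walk Representation

By Eq. (5), $p$ is the step distribution of a symmetric random walk on the integers. Let the walker die with probability $1-c$ before each step. Let $\rho_k$ be the probability that, starting from $0$, it ever visits $k$. By symmetry this is also the probability of reaching $0$ from $k$. Conditioning on the first step gives

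$$
\rho_0=1,\qquad\rho_k=c\sum_jp_j\rho_{k+j}\quad(k\neq0). \tag{6}
$$

For identical oscillators, Eqs. (4) and (6) coincide, so $R_k=\rho_k$.

For a general pair, put $d=\sup_k(|R_k|-\rho_k)$. The term $k=0$ shows that $d\ge0$. For $k\ne0$, Eqs. (4)–(6) and $|1-iv/k|\ge1$ give $|R_k|-\rho_k\le cd$. Hence $d\le cd$, so $d=0$ and

$$
|R_k|\le\rho_k\quad\text{for all }k. \tag{7}
$$

Next let $h(\phi)=\sum_kp_ke^{ik\phi}$. The expected number of visits to $k$ is the $k$th Fourier coefficient of $\sum_{n\ge0}c^nh^n=1/(1-ch)$. By the Markov property it also equals $G\rho_k$, where $G$ is the expected number of visits to $0$. Thus

$$
P(\phi):=\sum_k\rho_ke^{ik\phi}=\frac{1}{G\,(1-c\,h(\phi))},\qquad G=\Big\langle\frac1{1-ch}\Big\rangle. \tag{8}
$$

For identical oscillators, $P$ is the density of $\phi$ found in Refs. [3, 4]. It is even and strictly positive. Its Fourier series converges absolutely, because the total expected number of visits is $1/(1-c)$.

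Every fact that we derive about $P$ and $\rho_k$ holds for an arbitrary symmetric probability distribution $p$, whether or not it comes from a smooth PRC.

## III. Sum Rules

We will use three classical results, all of which can be found in Simon [14]. Let $P=\sum_k\rho_ke^{ik\phi}$ be an even, strictly positive density with $\sum_k|\rho_k|<\infty$.

**(i) Partial correlations.** For each $n\ge1$, the Yule–Walker equations

$$
\rho_k=\sum_{j=1}^nf_{n,j}\,\rho_{k-j},\qquad k=1,\dots,n, \tag{9}
$$

have a unique solution. The number $\alpha_n=f_{n,n}$ lies in $(-1,1)$ and is called the $n$th partial correlation. It is the Verblunsky coefficient denoted $\alpha_{n-1}$ in Ref. [14].

**(ii) Baxter's theorem.** Under these hypotheses, $\sum_n|\alpha_n|<\infty$.

**(iii) The theorems of Schur and Geronimus.** Define

$$
T_n(u)=z\,\frac{\alpha_n+u}{1+\alpha_nu},\qquad w_m(z)=T_1\circ\cdots\circ T_m(0).
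$$

For $|z|<1$, the functions $w_m$ converge to an analytic function $w$ with $w(0)=0$, and

$$
1+2\sum_{k\ge1}\rho_kz^k=\frac{1+w(z)}{1-w(z)}. \tag{10}
$$

For a general density the $\alpha_n$ may have either sign. For the density (8) they are probabilities. To see this, let $f_{n,j}$ be the probability that the walker, started at $0$, enters the set $\{1,\dots,n\}$ and first does so at $j$. To visit a point $k$ of this set, it must first enter the set. The strong Markov property then gives exactly Eq. (9).

By uniqueness, $\alpha_n$ is the probability of reaching $n$ without first visiting $1,\dots,n-1$. A single jump is one way to do so. Therefore

$$
\alpha_1=\rho_1,\qquad\alpha_n\ge c\,p_n\ge0. \tag{11}
$$

This positivity is the random-walk form of a known property of Gaussian vectors whose inverse covariance has non-positive off-diagonal entries [15].

Put $\beta_n=\operatorname{artanh}\alpha_n\ge0$. These numbers are summable by (ii). Give the unit disk the hyperbolic metric in which the distance from $0$ to $u$ is $\operatorname{artanh}|u|$. For $|z|\le1$, each $T_n$ maps the disk analytically into itself, so by the Schwarz–Pick lemma it does not increase distances. With $w_0=0$, the distance from $w_{m-1}(z)$ to $w_m(z)$ is thus at most the distance from $0$ to $T_m(0)$, which is at most $\beta_m$.

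Consequently $w_m$ converges uniformly on the closed disk, Eq. (10) extends there by continuity, and

$$
|w(z)|\le\tanh\sum_n\beta_n\qquad(|z|\le1). \tag{12}
$$

At $z=\pm1$ we have $T_n(\tanh x)=\pm\tanh(\beta_n+x)$. Hence $w(1)=\tanh\sum_n\beta_n$ and $w(-1)=\tanh\sum_n(-1)^n\beta_n$. The left side of Eq. (10) equals $P(0)$ at $z=1$ and $P(\pi)$ at $z=-1$. We recover the standard identities

$$
P(0)=\exp\Big(2\sum_n\beta_n\Big),\qquad P(\pi)=\exp\Big(2\sum_n(-1)^n\beta_n\Big).
$$

In their ratio, the unknown constant $G$ of Eq. (8) cancels. Let $q=\sum_{k\text{ odd}}p_k$ be the fraction of PRC power in the odd harmonics, so that $h(\pi)=1-2q$. We obtain the two sum rules

$$
\sum_{n\text{ odd}}\beta_n=\frac14\log\Big(1+\frac{2qc}{1-c}\Big), \tag{13}
$$

$$
\sum_{n}\beta_n=\frac12\log P(0). \tag{14}
$$

## IV. The Optimal PRC

By Eqs. (7) and (11), $\operatorname{artanh}R\le\beta_1$. Every other term in Eq. (13) is non-negative, so

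$$
\operatorname{artanh}R\le\frac14\log\Big(1+\frac{2qc}{1-c}\Big). \tag{15}
$$

Since $q\le1$, this proves Eq. (1).

We can also estimate what is lost by departing from a sinusoid. The right side of Eq. (13) equals

$$
\frac12\operatorname{artanh}c+\frac14\log\Big(1-\frac{2c(1-q)}{1+c}\Big)\le\frac12\operatorname{artanh}c-\frac c4(1-q).
$$

By Eq. (11), the terms with $n\ge3$ on its left side add up to at least $\frac c2(q-2p_1)\ge\frac c4(q-2p_1)$. Subtracting them gives

$$
\operatorname{artanh}R\le\frac12\operatorname{artanh}c-\frac c4\,(1-2p_1). \tag{16}
$$

Here $1-2p_1$ is the fraction of PRC power outside the first harmonic.

Suppose that $R=r(c)$. Eq. (16) forces $p_{\pm1}=1/2$, so both PRCs are pure first harmonics. Also $\rho_1=R$. Eqs. (4), (6) and (7) at $k=1$ then give

$$
|1-iv|\,R\le|b_1|(1+\rho_2)=\frac{2|b_1|}{c}\,R.
$$

Since $|b_1|\le c/2$, we must have $v=0$ and $|b_1|=c/2$. The latter means that $|\hat\Delta_1(1)|=|\hat\Delta_2(1)|$.

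Conversely, two such oscillators become identical after a shift of each phase. Their walk has steps $\pm1$, so $q=1$ and $\alpha_n=0$ for $n\ge2$. Eq. (13) then gives $R=r(c)$.

The higher moments, which measure clustering, obey the same bound. Observe the walker only when it is at a multiple of $k$, and divide its position by $k$. The result is again a symmetric walk with killing, whose survival probability per step is some $c'\le c$. Its probability of reaching $1$ is $\rho_k$. Applying Eq. (13) to this walk gives $\rho_k\le r(c')\le r(c)$.

Finally, suppose both PRCs are non-negative. Then

$$
h(\pi)=\frac1{2N}\sum_j\big\langle\Delta_j(\theta)\,\Delta_j(\theta+\pi)\big\rangle\ge0.
$$

Hence $q\le1/2$, and we may insert this in Eq. (15). We have proved the following.

**Theorem 1.** *In the weak-noise limit of Eq. (2), for every pair of PRCs, every $\nu_1,\nu_2$ and every $0<c<1$:*

*(a) The bound (16) holds, and $|R_k|\le r(c)$ for all $k\neq0$.*

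*(b) $R=r(c)$ if and only if $\nu_1=\nu_2$ and $\Delta_j(\theta)=A\sin(\theta+\gamma_j)$ with a common amplitude $A$.*

*(c) If both PRCs are Type I, then*

$$
R\le\frac{1-\sqrt{1-c}}{1+\sqrt{1-c}}. \tag{17}
$$

For neurons, whose PRCs vanish at the spike phase $\theta=0$, the optimal curves are thus $\pm A\sin\theta$.

The quantity $c/(1-c)$ in Eq. (15) is the ratio of shared to private input power. A Type I pair therefore needs at least twice this ratio to match a sinusoidal pair.

The factor two cannot be increased. Smooth non-negative approximations to $\max(\sin\theta,0)$ have $p_1\to1/4$, and identical oscillators have $R\ge cp_1$. So the supremum over Type I pairs is $c/4+O(c^2)$, compared with $c/2+O(c^3)$ for the sinusoid.

The theorem also applies to $n$ oscillators whose inputs have pairwise correlation $c$. Expanding the squared Kuramoto order parameter as a sum over pairs gives

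$$
\lim_{\sigma\to0}\mathbb E\,\Big|\frac1n\sum_je^{i\theta_j}\Big|^2\le\frac1n+\Big(1-\frac1n\Big)r(c),
$$

with equality for identical sinusoidal oscillators.

## V. Concentration of the Phase Difference

A coincidence detector responds to the mass of $P$ in a narrow window, which $R$ does not determine. The second sum rule controls this mass.

Let $M=P(0)$ and $\tau=(M-1)/(M+1)$. The wrapped Cauchy density with the same peak as $P$ is

$$
K_M(\phi)=\operatorname{Re}\frac{1+\tau e^{i\phi}}{1-\tau e^{i\phi}}=\frac{M}{\cos^2(\phi/2)+M^2\sin^2(\phi/2)}.
$$

Eqs. (12) and (14) show that $M\ge1$ and that $|w|\le\tau$ on the closed disk. Eq. (10) shows that $P=\operatorname{Re}\frac{1+w}{1-w}$ on the unit circle. If $\tau=0$, then $P=K_M=1$. Otherwise we use Littlewood's subordination argument [16].

Let $\Phi$ be convex on $(0,\infty)$. The function $U(u)=\Phi\big(\operatorname{Re}\frac{1+u}{1-u}\big)$ is continuous and subharmonic. Let $V$ be the harmonic function on $|u|<\tau$ with the same boundary values, so that $U\le V$. Since $V\circ w$ is harmonic and $w(0)=0$,

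$$
\langle\Phi(P)\rangle=\langle U(w(e^{i\phi}))\rangle\le\langle V(w(e^{i\phi}))\rangle=V(0)=\langle\Phi(K_M)\rangle.
$$

In particular, take $\Phi(x)=(x-\ell)_+$ with $\ell=K_M(\delta)$. The mass of $P$ in $[-\delta,\delta]$ is at most $\langle(P-\ell)_+\rangle+\ell\delta/\pi$. With $K_M$ in place of $P$, this expression equals the mass of $K_M$ in $[-\delta,\delta]$, because $K_M$ decreases in $|\phi|$. Integrating $K_M$ yields our second result.

**Theorem 2.** *Let $P$ be any density of the form (8), such as the weak-noise density of the phase difference of identical oscillators, and let $M=P(0)$. For every convex $\Phi$ on $(0,\infty)$ and every $0<\delta<\pi$,*

$$
\langle\Phi(P)\rangle\le\langle\Phi(K_M)\rangle,\qquad
C(\delta):=\frac1{2\pi}\int_{-\delta}^{\delta}P\,d\phi\le\frac2\pi\arctan\Big(M\tan\frac\delta2\Big). \tag{18}
$$

## VI. Highly Correlated Inputs

We now take the oscillators to be identical and let $\epsilon=1-c$ tend to zero, after the weak-noise limit. We optimize two quantities:

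- the coincidence probability $C(a\epsilon)$, with $a>0$ fixed;
- the mutual information $I=\langle P\log P\rangle$ between the two phases under the limiting law.

The PRC may depend on $\epsilon$. The error terms in the upper bounds below are uniform over all PRCs. We use repeatedly that

$$
1-ch\ge\epsilon,\qquad\langle1-ch\rangle=1-cp_0\le1. \tag{19}
$$

### Coincidence probability

A tall peak in $P$ must be accompanied by a broad background. We remove that background before applying Theorem 2. Define

$$
D(\phi)=1-ch(\phi)+\lambda(1-\cos\phi),\qquad\lambda=\epsilon^{-1/2},\qquad s=\langle1/D\rangle.
$$

Then $D=(1+\lambda)(1-\tilde c\tilde h)$, where $\tilde c=(c+\lambda)/(1+\lambda)$ and $\tilde h=(ch+\lambda\cos\phi)/(c+\lambda)$. So $1/(sD)$ is a density of the form (8), with peak $1/(s\epsilon)$.

For $|\phi|\le a\epsilon$, Eq. (19) gives $D\le(1+\frac12a^2\sqrt\epsilon)(1-ch)$. Theorem 2 and the concavity of $\arctan$ on $[0,\infty)$ therefore give

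$$
G\,C(a\epsilon)\le(1+o(1))\,\frac{2s}{\pi}\arctan\frac{a}{2s}.
$$

To bound $G$ from below, let $E=\{|\phi|>\epsilon^{1/8}\}$. On $E$ we have $1/D=O(\epsilon^{1/4})$. The Cauchy–Schwarz inequality and Eq. (19) give

$$
\Big\langle\frac{\mathbf 1_E}{1-ch}\Big\rangle\ge\langle\mathbf 1_E\rangle^2=1-o(1).
$$

Off $E$ we use $1/(1-ch)\ge1/D$. Together these estimates show that $G\ge s+1-o(1)$. Hence

$$
C(a\epsilon)\le\Psi(a)+o(1),\qquad\Psi(a):=\max_{s>0}\frac{2s}{\pi(1+s)}\arctan\frac a{2s}. \tag{20}
$$

### Mutual information

Put $L=\log(1/\epsilon)$ and $\vartheta=1/G=\epsilon M$. By Eq. (19) and Jensen's inequality, $\langle1/P\rangle\le1/\vartheta$ and $\vartheta\le1$. The Poisson integral formula, applied to $\log|1-\tau z|^2$, gives

$$
\langle K_M\log K_M\rangle=-\log(1-\tau^2)=\log\frac{(M+1)^2}{4M}. \tag{21}
$$

If $\vartheta<L^{-2}$, Theorem 2 gives $I\le\log M\le L-2\log L$. For small $\epsilon$ this is below the bound (22) that we are about to prove. Assume then that $\vartheta\ge L^{-2}$, and set $B=M/L$. Define the nondecreasing function

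$$
\Lambda(x)=x\log(eB/x)\quad(x\le B),\qquad\Lambda(x)=B\quad(x\ge B).
$$

The function $x\log x+\Lambda(x)$ is convex, so Theorem 2 and Eq. (21) give

$$
I+\langle\Lambda(P)\rangle\le\log(M/4)+o(1)+\langle\Lambda(K_M)\rangle.
$$

For the last term, use $K_M\le\pi^2/(M\phi^2)$ and substitute $\phi=\pi u/\sqrt{MB}$:

$$
\langle\Lambda(K_M)\rangle\le\sqrt{\frac BM}\,\Big(1+\int_1^\infty\frac{1+2\log u}{u^2}\,du\Big)=\frac4{\sqrt L}.
$$

For the term on the left, note that $\log(B/L)\ge L-4\log L>0$ for small $\epsilon$. Thus $\Lambda(P)\ge\min(P,L)\log(B/L)$. By Jensen's inequality,

$$
\langle\min(P,L)\rangle\ge\frac1{\langle1/P\rangle+1/L}\ge\frac{\vartheta}{1+1/L}.
$$

Combining these estimates,

$$
I\le\log\frac{\vartheta}{4\epsilon}-(1-o(1))\,\vartheta L+o(1).
$$

Maximizing the right side over $\vartheta$, we obtain

$$
I\le L-\log L-1-\log4+o(1). \tag{22}
$$

### Curves that approach the bounds

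For $0\le y<1$, consider the families

$$
\Delta^{\rm II}_y(\theta)=\frac{-\sin\theta}{1-2y\cos\theta+y^2},\qquad
\Delta^{\rm I}_y(\theta)=\frac{1-\cos\theta}{1+2y\cos\theta+y^2}. \tag{23}
$$

Both vanish at $\theta=0$. They equal the two standard PRCs at $y=0$ and become sharply peaked as $y\to1$.

For $y>0$, both have $p_k\propto y^{2|k|}$ when $k\ne0$. The first has $p_0=0$, and the second has $p_0=2(1-y)/(3-y)$. Write $x=1-\cos\phi$ and $\eta=1-y^2$. Summing the geometric series gives

$$
1-h=\frac{(1-p_0)(1+y^2)\,x}{\eta^2+2y^2x}.
$$

With $m=2y^2\epsilon+c(1-p_0)(1+y^2)$, it follows that

$$
\frac1{1-ch}=\frac{2y^2}{m}+\frac{\eta^2\,(1-2y^2\epsilon/m)}{\epsilon\eta^2+mx}.
$$

Choose $\eta=2s\sqrt\epsilon$, where $s$ is either fixed or equal to $L$. Then $y\to1$ and $m\to2$, so the constant term tends to $1$.

The other term is a multiple of a wrapped Cauchy density. Its peak is asymptotic to $1/\epsilon$. Its mean is asymptotic to $s$, by the formula $\langle1/(A+mx)\rangle=[A(A+2m)]^{-1/2}$. Therefore

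$$
P=\kappa+(1-\kappa)K_{M'},\qquad\kappa\sim\frac1{1+s},\qquad M'\sim\frac1{s\epsilon}.
$$

If $s$ is a maximizer in Eq. (20), this gives $C(a\epsilon)\to\Psi(a)$. If $s=L$, the superadditivity of $x\log x$ and Eq. (21) give

$$
I\ge\kappa\log\kappa+(1-\kappa)\log\frac{(1-\kappa)M'}{4}=L-\log L-1-\log4+o(1).
$$

Both upper bounds are thus sharp.

**Theorem 3.** *Consider identical oscillators in the weak-noise limit of Eq. (2), and let $\epsilon=1-c\to0$. For each fixed $a>0$,*

$$
\sup_\Delta C(a\epsilon)\to\Psi(a),\qquad\sup_\Delta I=\log\frac{1}{4e\,\epsilon\log(1/\epsilon)}+o(1).
$$

*The same statements hold if the suprema are restricted to Type I curves, or to Type II curves.*

For comparison, the sinusoid has $P=K_M$ with $M=\sqrt{(1+c)/(1-c)}$. Its central peak has width of order $\sqrt\epsilon$, whereas the curves (23) achieve width of order $\epsilon$. It gives $C(a\epsilon)\to0$ and $I=L/2+O(1)$, which is half the optimal information to leading order.

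## VII. Verification in Solvable Cases

Suppose identical oscillators have a PRC with no harmonics above the second. The walker then cannot reach any $n\ge3$ without landing on $1$ or $2$. So $\alpha_n=0$ for $n\ge3$, and Eq. (15) is an equality.

For $\Delta=1-\cos\theta$ we have $q=1/3$, and this equality reads

$$
\frac{1+R}{1-R}=\sqrt{\frac{3-c}{3-3c}}.
$$

It agrees with the density proportional to $1/(3-2c-c\cos\phi)$ given in Ref. [12]. The sinusoid's density, proportional to $1/(1-c\cos\phi)$, likewise has first moment $r(c)$.

At $c=0.8$, for example, the curve $1-\cos\theta$ gives $R\approx0.314$. No Type I pair exceeds $0.382$, and the sinusoid attains the overall maximum of $0.5$.

## Discussion

The question raised in Ref. [9] has two answers in the weak-noise limit. If synchrony means the phase-locking value, or the mean square of the population order parameter, no PRC improves on the sinusoid at any input correlation. If it means precise coincidence or mutual information under nearly identical inputs, peaked curves do much better, and their type ceases to matter.

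The sum rules account for the difference. The input correlation bounds the sum of the odd $\beta_n$, and the phase-locking value benefits only from the first of them. The height of the peak benefits from all the $\beta_n$, including the even ones.

Eq. (1) can also be read as a test that requires no knowledge of the PRCs. Uncoupled, weakly driven oscillators with phase-locking value $R$ must have input correlation at least $2R/(1+R^2)$. If both are Type I, the correlation must be at least $4R/(1+R)^2$. Locking beyond these limits indicates coupling, or input outside the weak-noise regime. Heterogeneity can improve a poorly synchronizing pair [7], but it cannot carry any pair past these limits.

Our results take $\sigma\to0$ with the PRCs and $c$ fixed, and we make no claim at finite noise amplitude. We have not determined the exact Type I optimum at intermediate $c$, nor the best PRC for a fixed coincidence window at fixed $c$. Spike count correlations over many periods are a different measure, for which the standard Type I curve outperforms the sinusoid [11, 12].

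## Appendix: Colored noise and unreduced oscillators

The inequalities of Theorem 1(a) use only Eqs. (3) and (5), with an arbitrary real constant $v$. Part (c) also uses $h(\pi)\ge0$. We verify these properties in two further settings.

**Colored noise.** Let

$$
\dot\theta_j=1+\sigma^2\nu_j+\sigma\Delta_j(\theta_j)\xi_j,\qquad\xi_j=l_j\cdot Y,\qquad dY=\mathsf AY\,dt+\mathsf B\,dW.
$$

Here $Y$ is finite dimensional and all eigenvalues of $\mathsf A$ have negative real part. The inputs are thus stationary Gaussian processes with rational spectra. Set

$$
C_{jl}(t)=\mathbb E\,\xi_j(0)\xi_l(t),\qquad S_{jl}(k)=\int_{\mathbb R}C_{jl}(t)e^{ikt}dt,\qquad N_j=\sum_k|\hat\Delta_j(k)|^2S_{jj}(k).
$$

Assume that $N=(N_1+N_2)/2>0$. Assume also that the coherence is at most $c$ at every integer $k$, meaning $|S_{12}(k)|\le c\sqrt{S_{11}(k)S_{22}(k)}$.

We use a perturbed test function [17]. Write the generator as $\mathcal L=\mathcal L_0+\sigma\sum_j\Delta_j\xi_j\partial_j+\sigma^2\sum_j\nu_j\partial_j$. The functions

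$$
\chi_j=\int_0^\infty\Delta_j(\theta_j+t)\;l_j\cdot e^{\mathsf At}Y\,dt
$$

satisfy $\mathcal L_0\chi_j=-\Delta_j\xi_j$. For $u=g(\phi)+\sigma g'(\phi)(\chi_2-\chi_1)$, the terms of order $\sigma$ cancel, leaving

$$
\begin{aligned}
\sigma^{-2}\mathcal Lu={}&g''\,(\Delta_2\xi_2-\Delta_1\xi_1)(\chi_2-\chi_1)\\
&+g'\,\big(\nu_2-\nu_1+\Delta_2\xi_2\,\partial_2\chi_2-\Delta_1\xi_1\,\partial_1\chi_1\big)+O(\sigma|Y|).
\end{aligned}
$$

This expression has mean zero under any stationary law. The marginal law of $Y$ is a fixed Gaussian, which supplies tightness and uniform integrability. We may therefore pass to a limit point $\mu$, and it is stationary for the dynamics with $\sigma=0$.

Under those dynamics the phases return to their starting values at the times $2\pi n$, while $Y$ forgets its initial state. Thus under $\mu$ the vector $Y$ is independent of the phases, and the law of the phases is invariant under common shifts.

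Now average over $Y$ and over the common shift. Each term multiplying $g'$ involves at most one phase, so it averages to a constant. For the terms multiplying $g''$, the average over $Y$ of $\xi_j\chi_l$ is $\int_0^\infty\Delta_l(\theta_l+t)C_{jl}(t)\,dt$. Hence $\Delta_j\xi_j\chi_j$ averages to $N_j/2$. The two cross terms together average to

$$
-\int_{\mathbb R}\big\langle\Delta_1(\theta)\Delta_2(\theta+\phi+t)\big\rangle\,C_{12}(t)\,dt.
$$

Dividing by $N$ gives Eqs. (3) and (5), with

$$
b_k=\frac{\overline{\hat\Delta_1(k)}\,\hat\Delta_2(k)\,S_{12}(k)}{N},\qquad p_k=\frac1{2N}\sum_j|\hat\Delta_j(k)|^2S_{jj}(k).
$$

Theorem 1(a) follows. Part (c) follows when the autocorrelations $C_{jj}$ are non-negative, since for Type I curves

$$
2Nh(\pi)=\sum_j\int_{\mathbb R}\big\langle\Delta_j(\theta)\Delta_j(\theta+\pi+t)\big\rangle\,C_{jj}(t)\,dt\ge0.
$$

If $S_{11}=S_{22}$ and $S_{12}(1)=cS_{11}(1)>0$, identical sinusoidal oscillators have $v=0$ and $H=c\cos\phi$. They attain $r(c)$, so the sinusoid remains optimal whatever the shape of the common spectrum.

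**Unreduced oscillators.** Let $dX_j=F_j(X_j)\,dt+\sigma e_1\,dW_j$, where $e_1$ is the voltage direction and the $W_j$ are as in Section I. Suppose each smooth field $F_j$ has a hyperbolic attracting cycle of period $2\pi$, with asymptotic phase $\Theta_j$. The PRC $\Delta_j$ is the restriction of $e_1\cdot\nabla\Theta_j$ to the cycle, and we assume that it is not identically zero. Assume further that there are stationary laws giving mass $o(\sigma^2)$ to the complement of every neighborhood of the product of the two cycles.

Any limit point of these laws lies on that torus and is invariant under common phase shifts. Apply the generator to $g(\Theta_2-\Theta_1)$, multiplied by a smooth cutoff that equals one near the torus and has compact support in the product of the basins. The region where the cutoff varies contributes $o(\sigma^2)$ to the stationary mean.

Near the torus, the calculation of Section I applies with $\frac12\Delta_j\Delta_j'$ replaced by $\frac12(e_1\cdot\nabla)^2\Theta_j$. This replacement, which is the correction discussed by Yoshimura and Arai [18], changes only the constant $v$. Hence Theorem 1(a) and (c) hold for the unreduced oscillators as well.
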